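# A Short Proof of the Performance Guarantee for Network Revenue Management under Nonstationary Arrivals

Claude

*Autonomous unpublished manuscript*

Ma, Rusmevichientong, Sumida and Topaloglu (2020) give an approximate policy for network revenue management under independent, nonstationary arrivals. When each product uses one unit of each of at most $L$ resources, their policy earns at least $1/(1+\theta L)$ of the optimal total expected revenue, for any availability-tracking basis functions and any admissible tuning parameter $\theta$. We give a short, self-contained proof of this theorem in its full generality. The proof applies one telescoping identity twice. With the basis functions of the policy, the identity bounds the revenue of the policy from below. With affine basis functions and the same coefficients, it bounds the revenue of every policy from above. We use no linear program, duality argument or dynamic program. Changing one constant in the proof sharpens the guarantee to $1/\max\{\theta L,\,1+\theta L(1-1/c)\}$ when no capacity exceeds $c$, and this guarantee is tight for $1\le\theta\le c$.

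*Key words*: network revenue management, approximate dynamic programming, performance guarantees

## 1. Introduction

A firm that manages a network of resources sells products that each draw on several resources at once. An airline itinerary takes a seat on each of its flights, and a hotel stay takes a room on each of its nights. The firm must answer each request on arrival, without knowing which later requests the sale will displace. The best answer depends on the whole vector of remaining capacities, so one looks for policies that are easy to compute and provably close to optimal.

In this paper, we revisit the policy of Ma et al. (2020), which accepts a request when its revenue covers the drop in a value function approximation. Their main result, Theorem 3.5, states that this policy earns at least $1/(1+\theta L)$ of the optimal total expected revenue. Here $L$ is the largest number of resources in a product, and the tuning parameter $\theta$ must be at least a constant determined by the basis functions. Suitable basis functions allow $\theta=1$.

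The original proof has two halves that use different tools. The upper bound on the optimal revenue quotes the deterministic linear programming bound, passes to the dual, constructs a dual solution, and evaluates it by comparing coefficients across time periods. The lower bound on the revenue of the policy is an induction on a dynamic program that evaluates the policy.

**Contributions:** We show that the two halves are a single calculation, so the upper bound needs no machinery of its own. The basis function of a product lies *below* the indicator that the product is available. There is an affine function that lies *above* this indicator and whose opportunity costs are exactly those in the recursion that defines the policy. A telescoping identity turns the first function into a lower bound and the second into an upper bound. At full capacity, the first equals one and the second is at most $1+\theta L$, which gives the theorem. The complete argument is in Section 3.2 and relies on no outside result.

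The shorter proof also gives more. If no capacity exceeds $c$, then lowering the intercept of the affine function gives the guarantee $1/\max\{\theta L,\,1+\theta L(1-1/c)\}$ for the same policy. This guarantee is tight for $1\le\theta\le c$. It fails when the benchmark is the deterministic linear program, so the original route cannot reach it. We have not seen it in the literature.

**Literature Review:** The policy and the guarantee $1/(1+\theta L)$ are due to Ma et al. (2020). So are the opportunity cost bound and the one-period inequality for the approximate policy, which appear in their Lemmas 3.7 and 3.8 and which we prove again here. Rusmevichientong et al. (2020) use a related recursion for reusable products.

Affine upper bounds on the value functions are studied by Adelman (2007). The work closest to our upper bound is Jiang (2023), who obtains $1/(1+L)$ for a bid price policy under Markovian arrivals. He writes the dynamic program as a linear program, restricts it to affine functions, and builds a feasible solution from a backward recursion. Thus, the idea of building an affine bound from the recursion is already in his work. The telescoping identity is also standard, and it underlies reward shaping; see Ng et al. (1999). What we add is to write the affine bound as a second choice of basis functions for the same coefficients, so that one identity proves both halves directly.

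Several papers obtain $1/(1+L)$ for other policies. Baek and Ma (2019) compute thresholds on a conflict graph by a backward recursion, and split the reward into payments and surplus. Correa et al. (2024) use static item prices given by a fixed point, and MacRury et al. (2026) use a fixed point for matchoid constraints. Ma, MacRury and Zhang (2024) and Aminian et al. (2026) round a fractional solution by online contention resolution. These policies start from a fixed point or from the solution to a benchmark problem. Their guarantees do not cover the policy of Ma et al. (2020), with its arbitrary basis functions and tuning parameter.

**Organization:** Section 2 describes the model. Section 3 states the policy, proves the guarantee, and then sharpens it. Section 4 treats customer choice, multiple units of consumption and the linear programming benchmark. Section 5 concludes.

## 2. Problem Formulation

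There are finite sets $\mathcal L$ of resources and $\mathcal J$ of products. Resource $i$ starts with a positive integer capacity $C_i$. A sale of product $j$ earns $r_j$ and takes one unit of every resource in $A^j\subseteq\mathcal L$. We write $L=\max_{j\in\mathcal J}|A^j|$ and $\boldsymbol a_j=\sum_{i\in A^j}\boldsymbol e_i$, where $\boldsymbol e_i$ is the $i$-th unit vector. The vector $\boldsymbol x$ of remaining capacities lies in $\mathcal Q=\{\boldsymbol x\in\mathbb Z_+^{|\mathcal L|}:\boldsymbol x\le\boldsymbol C\}$. The products available in state $\boldsymbol x$ are
$$\mathcal J(\boldsymbol x)=\{j\in\mathcal J:\boldsymbol a_j\le\boldsymbol x\}.$$

Each time period in $\mathcal T=\{1,\dots,T\}$ brings at most one request. The request at time period $t$ is for product $j$ with probability $\lambda_j^t$, independently of the other time periods. A policy sees the request and may accept it if the product is available. It may use the history and may randomize, but it does not see future requests.

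For a given policy, let $\boldsymbol X^t$ be the state at the start of time period $t$, so that $\boldsymbol X^1=\boldsymbol C$, and let $R^t$ be the revenue earned in that period. Note that the request at time period $t$ is independent of $\boldsymbol X^t$. We write $\mathsf{OPT}$ for the largest value of $\mathbb E\{\sum_{t\in\mathcal T}R^t\}$ over all policies.

## 3. Approximate Policy

Section 3.1 recalls the policy of Ma et al. (2020). Section 3.2 proves its guarantee. Section 3.3 gives a sharper constant and a matching example.

### 3.1 Basis Functions and Coefficients

**Definition 3.1 (Availability-Tracking Bases)** A collection $\mathscr B=\{\varphi_j:j\in\mathcal J\}$ of functions from $\mathcal Q$ to $[0,1]$ is *availability-tracking* if the following hold for every product $j$.

(a) $\varphi_j(\boldsymbol x)=0$ whenever $j\notin\mathcal J(\boldsymbol x)$.

(b) $\varphi_j(\boldsymbol x)$ is a function of $(x_i:i\in A^j)$ alone.

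(c) $\varphi_j(\boldsymbol C)=1$.

For such a collection, let
$$\Delta_{\mathscr B}=\max_{j\in\mathcal J,\,i\in\mathcal L}\ \max_{\boldsymbol x\in\mathcal Q:\,x_i\ge1}C_i\,\big(\varphi_j(\boldsymbol x)-\varphi_j(\boldsymbol x-\boldsymbol e_i)\big).$$
Taking $\boldsymbol x=\boldsymbol C$ shows that $\Delta_{\mathscr B}\ge0$. As an example, $\varphi_j(\boldsymbol x)=\min_{i\in A^j}x_i/C_i$ gives $\Delta_{\mathscr B}=1$.

Fix $\theta\ge\Delta_{\mathscr B}$ and write $[a]^+=\max\{a,0\}$. Starting from $\gamma_j^{T+1}=0$, compute for $t=T,\dots,1$
$$p_j^t=\theta\sum_{i\in A^j}\frac1{C_i}\sum_{k\in\mathcal J}\mathbb 1_{\{i\in A^k\}}\gamma_k^{t+1},\qquad \delta_j^t=\lambda_j^t\,[r_j-p_j^t]^+,\qquad \gamma_j^t=\gamma_j^{t+1}+\delta_j^t.\tag{1}$$
This is the recursion of Ma et al. (2020), with names for two of its terms. All $\delta_j^t$ and $\gamma_j^t$ are non-negative.

Let $H^t=\sum_{j\in\mathcal J}\gamma_j^t\varphi_j$. In state $\boldsymbol x$ at time period $t$, the *approximate policy* accepts a request for product $j$ exactly when
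$$j\in\mathcal J(\boldsymbol x)\quad\text{and}\quad r_j\ge H^{t+1}(\boldsymbol x)-H^{t+1}(\boldsymbol x-\boldsymbol a_j).\tag{2}$$
We write $\mathsf{APP}$ for its total expected revenue.

### 3.2 Performance Guarantee

The next theorem is Theorem 3.5 of Ma et al. (2020).

**Theorem 3.2 (Performance)** *For every availability-tracking collection $\mathscr B$ and every $\theta\ge\Delta_{\mathscr B}$, we have $\mathsf{APP}\ge\mathsf{OPT}/(1+\theta L)$.*

The proof uses one identity, in which we keep the coefficients and let the basis functions vary.

**Lemma 3.3 (Revenue Identity)** *Take any functions $f_j:\mathcal Q\to\mathbb R$, let $F^t=\sum_{j\in\mathcal J}\gamma_j^tf_j$, and define the net revenue $N_F^t=R^t-F^{t+1}(\boldsymbol X^t)+F^{t+1}(\boldsymbol X^{t+1})$. On every sample path of every policy,*
$$\sum_{t\in\mathcal T}R^t=F^1(\boldsymbol C)+\sum_{t\in\mathcal T}\Big(N_F^t-\sum_{j\in\mathcal J}\delta_j^t\,f_j(\boldsymbol X^t)\Big).\tag{3}$$

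*Proof:* Since $\sum_j\delta_j^tf_j=F^t-F^{t+1}$, the term in parentheses is $R^t+F^{t+1}(\boldsymbol X^{t+1})-F^t(\boldsymbol X^t)$. The sum telescopes, with $\boldsymbol X^1=\boldsymbol C$ and $F^{T+1}=0$. $\square$

**Proof of Theorem 3.2:** Define
$$\psi_k(\boldsymbol x)=1+\theta\sum_{i\in A^k}\frac{x_i}{C_i},\qquad G^t=\sum_{k\in\mathcal J}\gamma_k^t\,\psi_k.$$
Removing one unit of resource $i$ lowers $\psi_k$ by exactly $\theta\,\mathbb 1_{\{i\in A^k\}}/C_i$. It lowers $\varphi_k$ by at most this amount, by part (b) of Definition 3.1 and $\theta\ge\Delta_{\mathscr B}$. Removing the units in $\boldsymbol a_j$ one at a time and summing with the weights $\gamma_k^{t+1}\ge0$, we get, for $j\in\mathcal J(\boldsymbol x)$,
$$H^{t+1}(\boldsymbol x)-H^{t+1}(\boldsymbol x-\boldsymbol a_j)\ \le\ G^{t+1}(\boldsymbol x)-G^{t+1}(\boldsymbol x-\boldsymbol a_j)\ =\ p_j^t.\tag{4}$$

Thus, a sale of product $j$ gives $N_H^t\ge r_j-p_j^t$ and $N_G^t=r_j-p_j^t$, while both net revenues are zero without a sale. By (2), the approximate policy takes the action with the larger $N_H^t$. So, on a request for an available product $j$, the approximate policy has $N_H^t\ge[r_j-p_j^t]^+$, and every policy has $N_G^t\le[r_j-p_j^t]^+$. Averaging over the request, which is independent of $\boldsymbol X^t$, and using $\varphi_j(\boldsymbol x)\le\mathbb 1_{\{j\in\mathcal J(\boldsymbol x)\}}\le\psi_j(\boldsymbol x)$, we obtain
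$$\mathbb E\{N_H^t\mid\boldsymbol X^t\}\ \ge\sum_{j\in\mathcal J(\boldsymbol X^t)}\delta_j^t\ \ge\ \sum_{j\in\mathcal J}\delta_j^t\,\varphi_j(\boldsymbol X^t)\qquad\text{under the approximate policy,}\tag{5}$$
$$\mathbb E\{N_G^t\mid\boldsymbol X^t\}\ \le\sum_{j\in\mathcal J(\boldsymbol X^t)}\delta_j^t\ \le\ \sum_{j\in\mathcal J}\delta_j^t\,\psi_j(\boldsymbol X^t)\qquad\text{under every policy.}\tag{6}$$
Taking expectations in (3), first with $f_j=\varphi_j$ and then with $f_j=\psi_j$, yields
$$\mathsf{APP}\ \ge\ H^1(\boldsymbol C)=\sum_{j\in\mathcal J}\gamma_j^1,\qquad\quad \mathsf{OPT}\ \le\ G^1(\boldsymbol C)\le(1+\theta L)\sum_{j\in\mathcal J}\gamma_j^1.\qquad\square$$

The proof of the main theorem is now complete. The rest of the paper gives further consequences of the argument.

### 3.3 Tightness of the Analysis

Inequality (6) needs $\psi_j\ge1$ only where product $j$ is available, which leaves room to lower the intercept.

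**Theorem 3.4 (Capacity-Dependent Performance)** *Let $\mathscr B$ be availability-tracking, $\theta\ge\Delta_{\mathscr B}$, and $C_i\le c$ for all $i\in\mathcal L$. Then $\mathsf{APP}\ge\mathsf{OPT}/\rho$, where*
$$\rho=\max\{\theta L,\ 1+\theta L\,(1-1/c)\}.$$
*For any positive integers $L$ and $c$ and any $\theta\in[1,c]$, this statement fails if $\rho$ is replaced by a smaller positive constant.*

*Proof:* In the proof of Theorem 3.2, replace the intercept $1$ of $\psi_k$ by $[1-\theta\sum_{i\in A^k}1/C_i]^+$. The slopes are unchanged, so (4) holds. Also, $\psi_k\ge0$ everywhere and $\psi_k(\boldsymbol x)\ge\psi_k(\boldsymbol a_k)\ge1$ for $k\in\mathcal J(\boldsymbol x)$, so (6) holds. The guarantee follows from
$$\psi_k(\boldsymbol C)\le\theta|A^k|+\big[1-\theta|A^k|/c\big]^+=\max\big\{\theta|A^k|,\ 1+\theta|A^k|(1-1/c)\big\}\le\rho.$$

For tightness, we adapt the example in Section 3.4 of Ma et al. (2020). Fix $\epsilon\in(0,1)$ and take $L$ resources of capacity $c$. For $i=1,\dots,L$, product $i$ uses only resource $i$ and earns $(1-\epsilon)\theta/c$. Product $L+1$ uses all resources and earns one. With certainty, there are $c$ requests for each of the first $L$ products, followed by one request for product $L+1$ at time period $T=Lc+1$. Use
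$$\varphi_j(\boldsymbol x)=\min_{i\in A^j}\big[1-\theta\,(1-x_i/c)\big]^+.$$
These functions are availability-tracking because $\theta\ge1$, and they satisfy $\Delta_{\mathscr B}\le\theta$.

By (1), $\gamma_{L+1}^t=1$ for all $t\le T$. Hence $p_i^t\ge\theta/c>r_i$ for $i\le L$ and $t<T$, so the other coefficients vanish. Before the last time period, a sale from state $\boldsymbol C$ therefore lowers $H^{t+1}=\varphi_{L+1}$ by $\theta/c$, where we use $\theta\le c$. The policy rejects all requests except the last, giving $\mathsf{APP}=1$.

Accepting all requests except the last earns $(1-\epsilon)\theta L$. Accepting $c-1$ requests for each of the first $L$ products, together with the last request, earns $1+(1-\epsilon)\theta L(1-1/c)$. Thus $\mathsf{OPT}\ge(1-\epsilon)\rho$, and $\epsilon$ is arbitrary. $\square$

With $\theta=1$ and unit capacities, the guarantee is $1/L$.

## 4. Extensions

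Lemma 3.3 uses only $\gamma_j^t=\gamma_j^{t+1}+\delta_j^t$ and $\gamma_j^{T+1}=0$. To carry the proof to another model, it is therefore enough to check the outer inequalities in (5) and (6). We do so for two models of Ma et al. (2020), and then return to their linear programming benchmark.

### 4.1 Customer Choice Behavior

Suppose that we offer an assortment $S$ from a nonempty family $\mathcal F\subseteq2^{\mathcal J}$ at each time period. Given the past and the offer, the customer at time period $t$ picks product $j$ with probability $q_j^t(S)$, which is zero for $j\notin S$. A customer who picks an unavailable product buys nothing.

**Assumption 4.1 (Substitutability)** *If $S'\subseteq S\in\mathcal F$, then $S'\in\mathcal F$ and $q_j^t(S')\ge q_j^t(S)$ for all $j\in S'$ and $t\in\mathcal T$.*

Let $\hat S^t$ maximize $\sum_jq_j^t(S)(r_j-p_j^t)$ over $\mathcal F$, and use $\delta_j^t=q_j^t(\hat S^t)(r_j-p_j^t)$ in (1). The approximate policy offers an assortment that maximizes the expectation of $N_H^t$ in the current state. The next result is Theorem 4.2 of Ma et al. (2020).

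**Theorem 4.2 (Performance under Choice)** *Under Assumption 4.1, if $\mathscr B$ is availability-tracking and $\theta\ge\Delta_{\mathscr B}$, then $\mathsf{APP}\ge\mathsf{OPT}/(1+\theta L)$.*

*Proof:* For $S\in\mathcal F$, let $S'=\{j\in S:r_j\ge p_j^t\}$. Assumption 4.1 and the choice of $\hat S^t$ give
$$\sum_{j\in\mathcal J}q_j^t(S)\,[r_j-p_j^t]^+\le\sum_{j\in\mathcal J}q_j^t(S')\,(r_j-p_j^t)\le\sum_{j\in\mathcal J}\delta_j^t.\tag{7}$$
At $S=\hat S^t$, this reads $\sum_j[\delta_j^t]^+\le\sum_j\delta_j^t$. So every $\delta_j^t$ is non-negative, and (4) holds as before.

By (4), offering $\hat S^t$ in state $\boldsymbol x$ makes the expectation of $N_H^t$ at least $\sum_{j\in\mathcal J(\boldsymbol x)}\delta_j^t$. The approximate policy does at least as well, which gives (5). By (4) and (7), any offer makes the expectation of $N_G^t$ at most $\sum_j\delta_j^t\le\sum_j\delta_j^t\psi_j(\boldsymbol x)$, which is the outer inequality in (6). Lemma 3.3 now finishes the proof as before. $\square$

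### 4.2 Multiple Units of Capacity Consumption

Return to the model of Section 2, but let product $j$ take $a_{ij}\in\{0,\dots,C_i\}$ units of resource $i$. Set $\boldsymbol a_j=(a_{ij}:i\in\mathcal L)$, $A^j=\{i:a_{ij}\ge1\}$ and $M=\max_{i,j}a_{ij}$. Following Ma et al. (2020), we build $H^t$ from the truncated functions
$$\tilde\varphi_k(\boldsymbol x)=\varphi_k\big((x_i\,\mathbb 1_{\{x_i\ge a_{ik}\}}:i\in\mathcal L)\big).$$
They obtain the guarantee $1/(1+\theta(2M-1)L)$. We use coefficients that differ from theirs, computed by (1) with
$$p_j^t=\theta\sum_{i\in\mathcal L}\frac{a_{ij}}{C_i}\sum_{k\in\mathcal J}a_{ik}\,\gamma_k^{t+1}.$$

**Theorem 4.3 (Performance under Multiple Units)** *If $\mathscr B$ is availability-tracking and $\theta\ge\Delta_{\mathscr B}$, then the policy (2) with these functions and coefficients satisfies $\mathsf{APP}\ge\mathsf{OPT}/(1+\theta ML)$.*

*Proof:* Use $\psi_k(\boldsymbol x)=1+\theta\sum_ia_{ik}x_i/C_i$. Removing one unit of a resource $i\in A^k$ lowers $x_i\mathbb 1_{\{x_i\ge a_{ik}\}}$ by $0$, $1$ or $a_{ik}$, so it lowers $\tilde\varphi_k$ by at most $\theta a_{ik}/C_i$. The other resources do not affect $\tilde\varphi_k$. Thus (4) holds.

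Here Definition 3.1 is understood as in the single-unit model, so $\varphi_k$ vanishes when a coordinate in $A^k$ is zero. Hence $\tilde\varphi_k(\boldsymbol x)\le\mathbb 1_{\{k\in\mathcal J(\boldsymbol x)\}}\le\psi_k(\boldsymbol x)$, and (5) and (6) hold with $\tilde\varphi_k$ in place of $\varphi_k$. The result follows from Lemma 3.3, since $\tilde\varphi_k(\boldsymbol C)=1$ and $\psi_k(\boldsymbol C)\le1+\theta ML$. $\square$

### 4.3 Comparison with a Linear Programming Approximation

In the setting of Theorem 3.2, let $\Lambda_j=\sum_{t\in\mathcal T}\lambda_j^t$ and
$$\mathsf Z_{LP}=\max\Big\{\sum_{j\in\mathcal J}r_jz_j\ :\ \sum_{j\in\mathcal J}z_j\boldsymbol a_j\le\boldsymbol C,\quad 0\le z_j\le\Lambda_j\ \ \forall j\in\mathcal J\Big\}.$$
The original proof shows along the way that $\mathsf{APP}\ge\mathsf Z_{LP}/(1+\theta L)$. Theorem 3.2 does not need this fact, but we can recover it by writing out their duality argument.

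Define $p_j^0$ by the formula in (1) with $t=0$. The coefficients are non-increasing in $t$, so $p_j^0\ge p_j^t$. For any feasible $\boldsymbol z$, it follows that $\gamma_j^1\ge\Lambda_j[r_j-p_j^0]^+\ge z_j(r_j-p_j^0)$. The capacity constraints give $\sum_jz_jp_j^0\le\theta L\sum_k\gamma_k^1$. Hence
$$\sum_{j\in\mathcal J}r_jz_j\le(1+\theta L)\sum_{j\in\mathcal J}\gamma_j^1\le(1+\theta L)\,\mathsf{APP}.$$

Theorem 3.4, in contrast, is false with $\mathsf Z_{LP}$ in place of $\mathsf{OPT}$. Take one resource with one unit of capacity and $\theta=1$, so that $\rho=1$. A request worth one arrives with certainty, and then a request worth $1/\epsilon$ arrives with probability $\epsilon\in(0,1)$. No policy earns more than one in expectation, whereas $\mathsf Z_{LP}=2-\epsilon$.

## 5. Conclusion

We proved the guarantee of Ma et al. (2020) by placing the availability indicator of each product between two basis functions and applying one identity to each of them. The guarantee is the ratio of the two functions at full capacity. Since the identity holds for any sequence of states, the same approach may apply to other allocation problems. One would need a function below the availability indicator, together with an affine function above it that falls at least as fast when capacity is consumed.
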